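\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Common Information of $N$ Exchangeable Random Variables
on a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The terms of an infinite exchangeable sequence are independent given its
de Finetti variable. We ask how close this variable comes to attaining
Wyner's common information of the first $N$ terms. On an alphabet of $q$
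letters, we prove that the largest possible gap is
$(\beta+o(1))(q-1)/\log\log N$ nats whenever $2\le q=o(N\log\log N)$. Here
$\beta\approx0.23$ is Ibragimov's constant for polynomial approximation of
$t\log t$. The largest gap per variable tends to zero if and only if
$q=o(N\log\log N)$. For each individual source on a finite alphabet, the
gap is at most the expected number of letters missing from the sample. It
is zero for all large $N$ if and only if the source mixes finitely many
i.i.d.\ laws, none with support strictly inside the support of another.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be an infinite exchangeable sequence on a finite
alphabet. By de Finetti's theorem there is a random distribution $\Theta$
given which the $X_i$ are i.i.d.\ with law $\Theta$. Thus $\Theta$ explains
all the dependence in $X^N=(X_1,\dots,X_N)$. For finite $N$, however, many
other variables also make the $X_i$ independent, and they need not make
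them identically distributed. How much more economical than $\Theta$ can
such an explanation be? Three lines of earlier work bear on this question.

\noindent{\bf The common information of $N$ variables}

Extending Wyner's definition \cite{Wyner}, Liu, Xu and Chen \cite{LXC} set
\begin{equation}\label{eq:C}
C_N=C(X_1,\dots,X_N)=\inf I(X^N;W),
\end{equation}
with $W$ ranging over the variables given which $X_1,\dots,X_N$ are
independent. They showed that $C_N$ is the least common rate both in a
Gray--Wyner network with $N$ decoders and in distributed simulation by $N$
processors. The choice $W=\Theta$ gives
\[
C_N\le I_N:=I(X^N;\Theta).
\]
The standard lower bound is the dual total correlation \cite{LiElGamal},
which here equals $I_N-N(I_N-I_{N-1})$. When $I_N$ grows like $\log N$, as
it does for smooth priors \cite{CB}, the distance between these two bounds
does not tend to zero.

\noindent{\bf Sources whose hidden variable is optimal}

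The main example of \cite{LXC} is a fair bit observed through $N$
independent copies of a binary symmetric channel. There $C_N=I_N$ for every
$N\ge2$, and $C_N$ tends to the entropy of the bit unless the channel is
useless. This led the authors to suggest a role for common information in
inference, a theme continued in \cite{XC}. The same equality was proved in
\cite{XLC} for a biased bit, using a result of Witsenhausen \cite{Wits},
and for equicorrelated Gaussian variables. Yang and Chen \cite{YC} obtained
it for a general input observed in i.i.d.\ Gaussian noise. Each of these
results depends on the special form of the channel.

\noindent{\bf Entropy estimation}

Valiant and Valiant \cite{VV} found that about $q/\log q$ samples are needed
and suffice to estimate an entropy on $q$ letters. Wu and Yang \cite{WY}
and Jiao, Venkat, Han and Weissman \cite{JVHW} determined the minimax rate.
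They built estimators from best polynomial approximations of $-t\log t$.
The matching lower bound uses the dual objects, pairs of priors with equal
moments, a method that goes back to \cite{LNS,CL}. We borrow both ideas.

We show that $I_N-C_N\to0$ for every exchangeable source on a finite
alphabet, uniformly in the source. We find the worst-case rate, which is
only $1/\log\log N$, together with its exact constant and its dependence on
the alphabet. We also determine all the finite-alphabet sources that
eventually satisfy the equality observed in \cite{LXC}. The link with
estimation is that a lower bound on $C_N$ amounts to an entropy estimator
whose bias is nonnegative on independent data, identically distributed or
not.

Section II states the results, Section III illustrates them, and Section IV
lists what remains open. The proofs are in the Appendix.

\section{Problem Statement and Main Results}

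Logarithms are natural, and $N\ge2$. Let $\cX=\{1,\dots,q\}$ with $q\ge2$,
and let $\cP$ be the simplex of distributions on $\cX$. A {\em prior} is a
Borel probability measure $\mu$ on $\cP$. With $\Theta\sim\mu$, the law of
$X^N$ is
\[
P_\mu(x_1,\dots,x_N)=\E\prod_{i=1}^N\Theta(x_i).
\]

\begin{definition}
The {\em gap} of a prior and the {\em worst-case gap} are
\[
\Delta_N(\mu)=I_N-C_N\ge0,\qquad G(N,q)=\sup_\mu\Delta_N(\mu).
\]
\end{definition}

By the coding theorems of \cite{LXC}, the gap is the common rate lost by
using $\Theta$ as the auxiliary variable in either coding problem.

Put $\phi(t)=-t\log t$. Let $E_n$ be the least uniform error with which a
polynomial of degree at most $n$ approximates $\phi$ on $[0,1]$. By a
theorem of Ibragimov \cite{Ibr}, the limit
\begin{equation}\label{eq:beta}
\beta=\lim_{n\to\infty}n^2E_n
\end{equation}
exists and is finite and positive. In the notation of \cite{JVHW},
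$\beta=\nu_1(2)/2$, where $\nu_1(2)\approx0.453$ numerically. The following
theorem is our principal result.

\begin{theorem}\label{thm:main}
Let $N\to\infty$, and let $q=q(N)\ge2$ satisfy $q=o(N\log\log N)$. Then
\begin{equation}\label{eq:main}
G(N,q)=(\beta+o(1))\,\frac{q-1}{\log\log N}.
\end{equation}
The upper bound in (\ref{eq:main}) holds uniformly over all $q\ge2$. For an
arbitrary sequence $q(N)\ge2$, we have $G(N,q)/N\to0$ if and only if
$q=o(N\log\log N)$.
\end{theorem}

The slow rate is caused by rare letters. Let
\[
U_N=\sum_{x\in\cX}\E(1-\Theta(x))^N
\]
be the expected number of letters that do not occur in $X^N$.

\begin{theorem}\label{thm:unseen}
For every prior and every $N\ge2$,
\[
I_N-U_N\le C_N\le I_N .
\]
More precisely, suppose that $X_1,\dots,X_N$ are independent given $W$,
with conditional laws $p_1,\dots,p_N$ whose average is $\bar p$. Then
\begin{equation}\label{eq:stab}
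I(X^N;W)\ge I_N-U_N+\E\sum_{i=1}^N D(p_i\|\bar p).
\end{equation}
\end{theorem}

Finally, we decide when there is no gap at all.

\begin{theorem}\label{thm:exact}
Let $\cK\subseteq\cP$ be the closed support of $\mu$. The following are
equivalent.
\begin{enumerate}
\item $C_N=I_N$ for some $N\ge2$.
\item $C_N=I_N$ for all sufficiently large $N$.
\item $\cK$ is finite, and no $\theta,\theta'\in\cK$ satisfy
$\supp\theta\subsetneq\supp\theta'$.
\end{enumerate}
\end{theorem}

\section{Examples and discussions}

Our first example is P\'olya's urn, where $q=2$ and $\Theta(1)$ is uniform
on $[0,1]$. Here $U_N=2/(N+1)$ and
\[
I_N=\log(N+1)+\frac1{N+1}\sum_{s=0}^N\log\binom Ns-\frac N2 .
\]
Theorems \ref{thm:unseen} and \ref{thm:exact} give
$I_N-2/(N+1)\le C_N<I_N$ for every $N$. By Stirling's formula,
\[
C_N=\frac12\log\frac{eN}{2\pi}+o(1).
\]
For a general prior on a fixed alphabet, Theorem \ref{thm:main} transfers
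to $C_N$ any expansion of $I_N$ with error $o(1)$, such as that of Clarke
and Barron \cite{CB}.

Next, change the channel in the example of \cite{LXC}, and let
$0<\epsilon<1$. For the erasure channel, $\Theta$ takes the values
$(1-\epsilon,\epsilon,0)$ and $(0,\epsilon,1-\epsilon)$. Their supports are
not nested, so the input bit attains $C_N$ for all large $N$. For the
Z-channel the values are $(1,0)$ and $(\epsilon,1-\epsilon)$, so the input
bit never attains $C_N$.

The priors that we construct for Theorem \ref{thm:main} depend on $N$, but
a single source can be almost as slow. Let $b_N>0$ satisfy
$b_N\log\log N\to0$. Choose $N_1<N_2<\cdots$ and binary priors $\mu_k$ with
$\Delta_{N_k}(\mu_k)\ge2^kb_{N_k}$. The gap is nonnegative and concave in
the prior (Lemma \ref{lem:gamma}). Hence $\mu=\sum_{k\ge1}2^{-k}\mu_k$ has
$\Delta_N(\mu)\ge b_N$ for infinitely many $N$.

To gain as much as (\ref{eq:main}), a variable $W$ must break the symmetry
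of the source. Indeed, suppose that given $W$ the $X_i$ are i.i.d.\ with
law $\Theta'$. For each letter $x$, the variables $\Theta'(x)$ and
$\Theta(x)$ then have the same moments up to order $N$. Therefore
\[
|I(X^N;W)-I_N|=N\,|\E H(\Theta')-\E H(\Theta)|\le2qNE_N=O(q/N),
\]
which is far smaller than (\ref{eq:main}).

Informally, the double logarithm arises as follows. Two priors for a rare
letter can give laws of $X^N$ at distance $\delta$ while their values of
$N\E H(\Theta)$ differ by about $\beta/\log(1/\delta)$. We would like to
explain the source of lower entropy by the prior of higher entropy. The
explanation must be exact, and we repair the discrepancy by letting $W$
reveal the positions of the rare letter, at a cost of $\log N$ each. This
is affordable when $\delta$ is a little smaller than $1/\log N$. For the
same reason, the critical alphabet size is $N\log\log N$, whereas in
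entropy estimation it is $N\log N$.

\section{Conclusions}

On a fixed finite alphabet, the de Finetti variable attains Wyner's common
information up to an error that vanishes uniformly in the prior. The worst
error is asymptotic to $\beta(q-1)/\log\log N$, and the error is eventually
zero precisely for finite mixtures without strictly nested supports. We
have not determined the sharp asymptotics of $G(N,q)$ when $q$ is of order
$N\log\log N$ or larger, nor the first $N$ at which equality holds in
Theorem \ref{thm:exact}.

\appendix

We begin with three lemmas used in more than one proof. For
$\bp=(p_1,\dots,p_N)\in\cP^N$, let $P_\bp$ be the product distribution and
$\E_\bp$ its expectation. Write
\[
H(\bp)=\sum_iH(p_i),\qquad \bar p=\frac1N\sum_ip_i,\qquad
V(\bp)=\sum_i\|p_i-\bar p\|_2^2 .
\]
For a distribution $P$ on $\cX^N$, let $\Gamma(P)$ be the maximum of
$\E H(\bp)$ over random $\bp$ with $\E P_\bp=P$. This is the quantity
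$\Gamma(0,0)$ of \cite{Wyner,LXC}. By compactness and Carath\'eodory's
theorem, the maximum is attained by a finitely valued $\bp$. Since
$C_N=H(X^N)-\Gamma(P_\mu)$,
\begin{equation}\label{eq:gap}
\Delta_N(\mu)=\Gamma(P_\mu)-N\,\E H(\Theta).
\end{equation}
Call $\bp$ {\em admissible} for $P$ if $\supp P_\bp\subseteq\supp P$.

The first two parts of the next lemma are the usual convex duality for
common information \cite{Wits,BJLP}. The third extends the reduction to
pairs used in \cite{LXC,XLC}.

\begin{lemma}\label{lem:gamma}
1) $\Gamma$ is nonnegative and concave. Hence $\Delta_N$ is concave in
$\mu$.

2) $\Gamma(P)$ is the minimum of $\E_PT$ over all $T:\cX^N\to\mathbb R$
such that $\E_\bp T\ge H(\bp)$ for every $\bp$ admissible for $P$.

3) $\Delta_N(\mu)/N$ is nonincreasing in $N$.
\end{lemma}

\begin{IEEEproof}
Mixing decompositions gives 1). A decomposition of $P$ uses only admissible
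$\bp$, so every $T$ in 2) satisfies $\E_PT\ge\Gamma(P)$. On the other hand,
$P$ is in the relative interior of the simplex of distributions on
$\supp P$. On this simplex the concave function $\Gamma$ therefore has an
affine majorant $Q\mapsto\E_QT$ that touches it at $P$. Since
$\Gamma(P_\bp)\ge H(\bp)$, this $T$ attains the minimum. For 3), restrict
an optimal decomposition of the law of $X^{N+1}$ to each set of $N$
coordinates and average.
\end{IEEEproof}

The next lemma is a quantitative form of Hoeffding's comparison between
unequal and equal independent trials \cite{Hoeff}.

\begin{lemma}\label{lem:avg}
Let $f(p_1,\dots,p_N)$ be a symmetric function of $N$ Euclidean vectors
that is affine in each of them. Let $c_{ij}$ be its bilinear part in
$(p_i,p_j)$, a symmetric form depending on the other arguments. Suppose
that $c_{ij}(v,v)\le\kappa\|v\|_2^2$ for all $v$ whenever the other
arguments lie in a given convex set. Then, for $p_1,\dots,p_N$ in that set,
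\[
f(\bp)\ge f(\bar p,\dots,\bar p)-\frac\kappa2V(\bp).
\]
\end{lemma}

\begin{IEEEproof}
Put $v_i=p_i-\bar p$. At the point $(\bar p+uv_i)_{i\le N}$, $0\le u\le1$,
symmetry gives $\nabla_if-\nabla_jf=-u\,c_{ij}(v_i-v_j,\cdot)$. As
$\sum_iv_i=0$,
\[
\frac{df}{du}=\frac1N\sum_{i<j}\langle\nabla_if-\nabla_jf,v_i-v_j\rangle
\ge-\frac{u\kappa}N\sum_{i<j}\|v_i-v_j\|_2^2=-u\kappa V(\bp).
\]
Integrate over $u$.
\end{IEEEproof}

Now let $\bt=(t_1,\dots,t_N)\in[0,1]^N$ have mean $t$, and let $S$ be a sum
of independent Bernoulli$(t_i)$ variables. For
$g:\{0,\dots,N\}\to\mathbb R$, define the bias
\[
J_g(\bt)=\E g(S)-\sum_i\phi(t_i),\qquad J_g(t)=J_g(t,\dots,t).
\]
For $0<t<1$, Taylor's formula gives
\begin{equation}\label{eq:slack}
N\phi(t)-\sum_i\phi(t_i)
=\sum_i(t_i-t)^2\int_0^1\frac{(1-u)\,du}{t+u(t_i-t)}
\ge V(\bt)\max\Big\{\frac12,\ \log\frac1t-1\Big\}.
\end{equation}
Indeed, each integral is at least $1/2$, and is at least its value
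$(\log(1/t)-1+t)/(1-t)^2$ at $t_i=1$.

The coefficient of $t_it_j$ in $\E g(S)$ is an average of the second
differences $g(s+2)-2g(s+1)+g(s)$. Lemma \ref{lem:avg} and (\ref{eq:slack})
therefore show that
\begin{equation}\label{eq:compare}
J_g(\bt)\ge J_g(t)\quad\text{if all second differences of $g$ are at most }
\max\{1,\,2\log(1/t)-2\}.
\end{equation}
For $t\in\{0,1\}$ this is trivial.

Let $\ell_s=\sum_{j=1}^s1/j$. We use a variant of the harmonic-number
entropy estimators of \cite{Grass,Zhang},
\[
g_0(s)=1+s(\ell_{N-1}-\ell_s).
\]

\begin{lemma}\label{lem:base}
The function $g_0$ is concave, and $0\le J_{g_0}(t)\le(1-t)^N$. Moreover,
\[
|J_{g_0}(t)-B(Nt)|\le\frac2{N-1},\qquad\text{where }
B(\lambda)=\int_\lambda^\infty\Big(1-\frac\lambda u\Big)e^{-u}\,du .
\]
\end{lemma}

\begin{IEEEproof}
Concavity follows from $(s+1)\ell_{s+1}-s\ell_s=\ell_s+1$. We have
$g_0(0)=1$ and $g_0(s)=s(\ell_{N-1}-\ell_{s-1})$ for $s\ge1$. Thus, for
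$S\sim\Bin(N,t)$ and $S'\sim\Bin(N-1,t)$,
\[
\E g_0(S)=(1-t)^N+Nt\,(\ell_{N-1}-\E\ell_{S'}).
\]
The identity $\ell_s=\int_0^1(1-(1-v)^s)\,dv/v$ gives
$\E\ell_{S'}=\int_0^t(1-(1-v)^{N-1})\,dv/v$. Hence
\[
J_{g_0}(t)=N\int_t^1\Big(1-\frac tv\Big)(1-v)^{N-1}dv\in[0,(1-t)^N].
\]
Substitute $u=Nv$. Both $(1-u/N)_+^{N-1}$ and $e^{-u}$ are probability
densities on $[0,\infty)$ bounded by $e^{-u(1-1/N)}$, whose integral is
$1+1/(N-1)$. Their $L^1$ distance is therefore at most $2/(N-1)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $L=\log\log N$. To a large real parameter $\sigma$ we associate
\begin{equation}\label{eq:param}
n=\lceil\sigma^6\rceil,\qquad a=2n/\sigma\in[2\sigma^5,3\sigma^5],\qquad
\eta=\sigma^{-3}.
\end{equation}
Since $\phi(a^2t)=a^2\phi(t)-a^2t\log a^2$, the best error of approximation
to $\phi$ on $[0,a^2]$ in degree $n$ is
\begin{equation}\label{eq:scaled}
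a^2E_n=(4\beta+o(1))/\sigma^2 .
\end{equation}
We also use Le Cam's inequality \cite{LeCam},
\begin{equation}\label{eq:lecam}
\|\Bin(N,t)-\Poi(Nt)\|_1\le2Nt^2 .
\end{equation}
We first bound what any auxiliary variable can gain over $\Theta$.

\begin{theorem}[Converse]\label{thm:conv}
As $N\to\infty$, $G(N,q)\le(\beta+o(1))(q-1)/L$ uniformly in $q\ge2$.
\end{theorem}

The proof cancels the bias $B$ with a correction small enough for
(\ref{eq:compare}) to apply.

\begin{lemma}\label{lem:corr}
For all large $\sigma$ there is $r:\{0,1,\dots\}\to\mathbb R$ such that
\begin{align}
\sup_{\lambda\ge0}|\E r(\Poi(\lambda))-B(\lambda)|
&\le(4\beta+o(1))/\sigma^2,\label{eq:r1}\\
|r(s)|&\le\sigma^{19}e^{\sigma^2/8}e^{-\eta s/4}\qquad(s\ge0).\label{eq:r2}
\end{align}
\end{lemma}

\begin{IEEEproof}
By the standard expansion of the exponential integral, $B+\phi$ extends to
the entire function
\[
A(\lambda)=e^{-\lambda}+\gamma\lambda
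-\lambda\int_0^1\frac{1-e^{-\lambda u}}u\,du,
\]
where $\gamma$ is Euler's constant. It satisfies
\begin{equation}\label{eq:A}
|A(\lambda)|\le(1+|\lambda|)^2\max\{1,e^{-\re\lambda}\}.
\end{equation}
Let $Q$ be the best approximation of degree at most $n$ to $\phi$ on
$[0,a^2]$. Define $R$ and $r$ by
\[
R(\lambda)=e^{-\eta\lambda}(A(\lambda)-Q(\lambda))
=e^{-\lambda}\sum_{s\ge0}r(s)\frac{\lambda^s}{s!}.
\]
Then $\E r(\Poi(\lambda))=R(\lambda)$.

{\em Growth of $Q$.} Write $z=a\sin\zeta$ with $\zeta=u+iv$, and put
$y=\im z$. Then $Q(z^2)$ is a trigonometric polynomial in $\zeta$ of degree
at most $2n$. For large $\sigma$ it is bounded by $\sigma^{11}$ on the real
axis. The maximum principle gives
$|Q(z^2)|\le\sigma^{11}e^{2n|v|}=\sigma^{11}e^{\sigma a|v|}$. Now
\[
|z|^2=a^2(\sin^2u+\sinh^2v),\qquad y=a\cos u\,\sinh v .
\]
If $|z|\le a/\sigma$, then $\cos^2u\ge1-\sigma^{-2}$. If
$|z|\ge a/\sigma\ge2\sigma^4$, then
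$\sigma a|v|\le\sigma|z|\le\eta|z|^2/2$. Consequently,
\begin{equation}\label{eq:Q}
|Q(z^2)|\le\sigma^{11}\times
\begin{cases}
\exp\big(\sigma|y|/\sqrt{1-\sigma^{-2}}\big),&|z|\le a/\sigma,\\
\exp(\eta|z|^2/2),&|z|\ge a/\sigma .
\end{cases}
\end{equation}

{\em Proof of (\ref{eq:r1}).} For $\lambda\ge0$,
\[
R-B=e^{-\eta\lambda}(\phi-Q)-(1-e^{-\eta\lambda})B .
\]
The second term has modulus at most $\eta\lambda e^{-\lambda}\le\eta$. On
$[0,a^2]$ the first is bounded by (\ref{eq:scaled}). For $\lambda>a^2$ we
have $\eta\lambda\ge4\sigma^7$, and by (\ref{eq:Q}) the first term has
modulus at most
$\lambda^2e^{-\eta\lambda}+\sigma^{11}e^{-\eta\lambda/2}=o(\sigma^{-2})$.

{\em Proof of (\ref{eq:r2}).} For large $\sigma$,
$|r(0)|=|1-Q(0)|\le2$. For $s\ge1$, Cauchy's estimate and
$s!\le e\sqrt s\,(s/e)^s$ give
\[
|r(s)|\le e\sqrt s\,\max_{|\lambda|=s}
e^{-s+(1-\eta)\re\lambda}\big(|A(\lambda)|+|Q(\lambda)|\big).
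\]
By (\ref{eq:A}), the term with $A$ inside the maximum is at most
$(1+s)^2e^{-\eta s}$. For the term with $Q$, write $\lambda=z^2$, so that
$\re\lambda=s-2y^2$. That term equals
\[
e^{-\eta s-2(1-\eta)y^2}|Q(z^2)| .
\]
For large $\sigma$ and every real $y$,
\[
\frac{\sigma|y|}{\sqrt{1-\sigma^{-2}}}-2(1-\eta)y^2
\le\frac{\sigma^2}{8(1-\eta)(1-\sigma^{-2})}\le\frac{\sigma^2}8+1 .
\]
In both cases of (\ref{eq:Q}), the term is thus at most
$\sigma^{11}e^{\sigma^2/8+1}e^{-\eta s/2}$. Finally,
$(1+s)^{5/2}e^{-\eta s/4}=O(\sigma^{15/2})$ uniformly in $s$, and
(\ref{eq:r2}) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Take $\sigma^2=8(L-\sqrt L)$ and $g=g_0-r$. Then
\[
|r|\le M:=\sigma^{19}e^{\sigma^2/8}=\sigma^{19}e^{-\sqrt L}\log N=o(\log N).
\]
Let $N$ be large, and let $\bt\in[0,1]^N$ have mean $t$.

Suppose that $t\le N^{-2/3}$. The second differences of $g$ are at most
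$4M\le2\log(1/t)-2$, so $J_g(\bt)\ge J_g(t)$ by (\ref{eq:compare}). Lemma
\ref{lem:base}, (\ref{eq:lecam}) and (\ref{eq:r1}) give
\[
|J_g(t)|\le\frac{4\beta+o(1)}{\sigma^2}+\frac2{N-1}+2MN^{-1/3}
=:\epsilon_N=\frac{\beta+o(1)}{2L}.
\]

Suppose instead that $t>N^{-2/3}$. By (\ref{eq:r2}),
\[
\E|r(S)|\le M\prod_i\big(1-t_i(1-e^{-\eta/4})\big)
\le Me^{-\eta N^{1/3}/8}\le1/N .
\]
Also $J_{g_0}(\bt)\ge J_{g_0}(t)\ge0$ and $J_{g_0}(t)\le1/N$, by
(\ref{eq:compare}) and Lemma \ref{lem:base}.

Put $\epsilon(t)=\epsilon_N$ in the first case and $\epsilon(t)=2/N$ in the
second. We have shown that
\begin{equation}\label{eq:twosided}
J_g(\bt)\ge-\epsilon(t),\qquad J_g(t)\le\epsilon(t).
\end{equation}
Let $\epsilon^*=\max_{\theta\in\cP}\sum_x\epsilon(\theta(x))$. If
$q<N^{2/3}$, every $\theta$ has a letter of probability above $N^{-2/3}$,
so $\epsilon^*\le(q-1)\epsilon_N+2/N$. Otherwise we use
$\epsilon^*\le q\epsilon_N$. In both cases
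$\epsilon^*\le(1+o(1))(q-1)\epsilon_N$, uniformly in $q$.

Let $S_x$ be the number of occurrences of $x$ in $X^N$, and put
$T=\epsilon^*+\sum_xg(S_x)$. By (\ref{eq:twosided}),
$\E_\bp T\ge H(\bp)$ for all $\bp$, and
$\E_{P_\mu}T\le N\E H(\Theta)+2\epsilon^*$. Lemma \ref{lem:gamma} and
(\ref{eq:gap}) give $\Delta_N(\mu)\le2\epsilon^*$.
\end{IEEEproof}

We turn to the construction of sources with a large gap.

\begin{theorem}[Achievability]\label{thm:ach}
There is an absolute constant $c>0$ with the following property. For every
sufficiently small $\alpha>0$, all $N\ge N_0(\alpha)$ and all $q\ge2$,
\begin{equation}\label{eq:ach}
G(N,q)\ge\frac{\beta-c\alpha}L\sum_{j=0}^{q-2}
\Big(1-\frac1{\alpha^2NL}\Big)^j .
\end{equation}
\end{theorem}

We start from priors with matching moments, as in \cite{LNS,CL,WY}. The
additional requirement is to make their mean small without losing the sharp
constant. The parameters $n$ and $a$ are still given by (\ref{eq:param}).

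\begin{lemma}\label{lem:priors}
There is an absolute constant $c>0$ such that, for fixed $0<\alpha<1$ and
all large $\sigma$, there are probability measures $\nu_0,\nu_1$ on
$[0,a^2]$ with equal moments up to order $n$ and
\[
\int\lambda\,d\nu_0\le\frac4{\alpha^2\sigma^2},\qquad
\int\phi\,d(\nu_1-\nu_0)\ge\frac{8\beta-c\alpha}{\sigma^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $k=\lceil\alpha n\rceil$. By the Hahn--Banach theorem there is a signed
measure $\xi$ on $[0,1]$ that annihilates all polynomials of degree at most
$n+k$, has positive and negative parts of mass one, and satisfies
$\int\phi\,d\xi=2E_{n+k}$.

Define the Fej\'er polynomial $\Psi$, of degree $k-1$, by
\[
\Psi(\sin^2u)=\Big(\frac{\sin ku}{k\sin u}\Big)^2 .
\]
Then $\Psi(0)=1$ and $0\le\Psi(t)\le\min\{1,1/(k^2t)\}$ on $[0,1]$. By
Markov's inequality for derivatives, the polynomial
$\chi(t)=(1-\Psi(t))/t$ is bounded by $2k^2$ on $[0,1]$.

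Next, there is a polynomial $Y$ of degree at most $n$ with
$|t\phi(t)-Y(t)|=O(n^{-4})$ on $[0,1]$. To see this, multiply the Fourier
series
\[
\log\sin^2u=-2\log2-\sum_{j\ne0}e^{2iju}/|j|
\]
by $\sin^4u$. This takes fourth differences of the coefficients, so the new
ones are $O(|j|^{-5})$. Truncate at $|j|=n$, and note that $\cos2ju$ is a
polynomial of degree $j$ in $\sin^2u$.

Since $\xi$ annihilates $\chi Y$,
\[
\int(1-\Psi)\phi\,d\xi=\int\chi(t)\,(t\phi(t)-Y(t))\,d\xi(t)=O(k^2n^{-4}).
\]
With (\ref{eq:beta}), this gives
$\int\phi\Psi\,d\xi\ge(2\beta-O(\alpha))/n^2$ for large $\sigma$, with an
absolute implied constant.

The measure $\Psi\xi$ annihilates polynomials of degree at most $n$. Its
positive and negative parts have the same mass, at most one, and first
moment at most $k^{-2}$. Add the same atom at $0$ to both to make them
probability measures, and dilate by $a^2$ to obtain $\nu_1$ and $\nu_0$
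respectively. As the first moments agree, dilation multiplies the
difference of the integrals of $\phi$ by $a^2=4n^2/\sigma^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:tv}
For large $\sigma$, any probability measures $\nu_0,\nu_1$ on $[0,a^2]$
with equal moments up to order $n$ satisfy
\[
\Big\|\int\Poi(\lambda)\,d(\nu_1-\nu_0)(\lambda)\Big\|_1
\le\delta:=\sigma^5e^{-\sigma^2/8}.
\]
\end{lemma}

\begin{IEEEproof}
The norm equals $\int F\,d(\nu_1-\nu_0)$, where
$F(\lambda)=e^{-\lambda}\sum_s\pm\lambda^s/s!$ for suitable signs. The
function $F$ is entire, and $|F(z^2)|\le e^{2(\im z)^2}$. Expand
$F(a^2\sin^2\zeta)=\sum_jf_je^{2ij\zeta}$, where $f_j=f_{-j}$. Shifting the
contour to $|\im\zeta|=v$ gives
\[
|f_j|\le\exp(2a^2\sinh^2v-2|j|v).
\]
Take $v=\sigma/(4a)$, which is of order $\sigma^{-4}$. Then
$2a^2\sinh^2v=\sigma^2/8+o(1)$ and $2nv=\sigma^2/4$. The terms with
$|j|\le n$ form a polynomial of degree at most $n$ in $\lambda$, which
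$\nu_1-\nu_0$ annihilates. The norm is therefore at most
\[
2\sum_{|j|>n}|f_j|\le\frac{4e^{-\sigma^2/8+o(1)}}{e^{2v}-1}
=O(\sigma^4)e^{-\sigma^2/8}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Take $\sigma^2=8(L+\sqrt L)$, so that
$\delta=\sigma^5e^{-\sqrt L}/\log N$. Let $\nu_0,\nu_1$ be given by Lemma
\ref{lem:priors}.

{\em A binary source.} Identify a distribution on $\{0,1\}$ with its
probability of $1$, and let $h$ be the binary entropy. Let $\mu_j$ be the
image of $\nu_j$ under $\lambda\mapsto\lambda/N$, and let $\pi_j$ be the
law of the number $S$ of ones under $P_{\mu_j}$. By Lemma \ref{lem:tv} and
(\ref{eq:lecam}), for large $N$,
\[
\|\pi_1-\pi_0\|_1\le\delta+4a^4/N\le2\delta .
\]
For $0\le s\le N$ put
\[
w_s=\frac{(\pi_1(s)-\pi_0(s))_+}{\Pr\{\Bin(N,s/N)=s\}} .
\]
The sequence $u_s=s^se^{-s}/s!$ decreases, so the denominator, which equals
$u_su_{N-s}/u_N$, is at least $u_s\ge1/(e(1+s))$. Furthermore
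$\E_{\pi_1}e^S\le e^{2a^2}$, and $(1+s)^2\le4e^{s/2}\le4e^{s-3a^2}$ for
$s>6a^2$. Splitting the sum at $6a^2$, we obtain
\begin{equation}\label{eq:rho}
\rho:=\sum_s(1+s)w_s\le e\big[2\delta(1+6a^2)^2+4e^{-a^2}\big]
=o\Big(\frac1{L\log N}\Big).
\end{equation}

Add to $\mu_0$ an atom of mass $w_s$ at $s/N$ for each $s$, and divide by
the total mass $Z=1+\sum_sw_s$. Call the resulting prior $\mu$. By
construction, $ZP_\mu\{S=s\}\ge\pi_1(s)$ for all $s$. Both $P_\mu$ and
$P_{\mu_1}$ are uniform given $S$, so $P_\mu\ge P_{\mu_1}/Z$ pointwise.
Since $\Gamma$ is concave and nonnegative,
\[
\Gamma(P_\mu)\ge\frac1Z\Gamma(P_{\mu_1})\ge\frac1Z\int Nh(\lambda/N)\,d\nu_1 .
\]
Using (\ref{eq:gap}) and $Nh(s/N)\le s(1+\log N)$, we get
\[
Z\Delta_N(\mu)\ge\int Nh(\lambda/N)\,d(\nu_1-\nu_0)-\rho(1+\log N).
\]
On $[0,a^2]$ we have
$Nh(\lambda/N)=\phi(\lambda)+\lambda(1+\log N)+O(a^4/N)$, and the linear
term integrates to zero. Let $m$ be the mean of $\mu$. Lemma
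\ref{lem:priors} and (\ref{eq:rho}) now give, for large $N$,
\begin{equation}\label{eq:binary}
\Delta_N(\mu)\ge\frac{\beta-c\alpha}L,\qquad
m\le\frac1N\Big(\frac4{\alpha^2\sigma^2}+\rho\Big)\le\frac1{\alpha^2NL}.
\end{equation}

{\em Larger alphabets.} Take $q-1$ independent copies
$(Y_{j1},\dots,Y_{jN})$ of this binary source, with de Finetti variables
$\Theta_j$ and optimal auxiliary variables $W_j$. Let $X_i$ be the least
$j$ with $Y_{ji}=1$, or $q$ if there is none. If the bits in column $i$ are
independent with means $t_1,\dots,t_{q-1}$, the entropy of $X_i$ is
\begin{equation}\label{eq:stick}
\sum_{j=1}^{q-1}h(t_j)\prod_{l<j}(1-t_l).
\end{equation}
The $X_i$ are i.i.d.\ given $(\Theta_j)_j$ and independent given $(W_j)_j$.
Under either conditioning, the conditional means $t_j$ in a column are
independent random variables with expectation $m$. Take expectations in
(\ref{eq:stick}), sum over the columns and subtract. This yields
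\[
\sum_iH\big(X_i\mid(W_j)_j\big)-\sum_iH\big(X_i\mid(\Theta_j)_j\big)
=\Delta_N(\mu)\sum_{j=0}^{q-2}(1-m)^j .
\]
By (\ref{eq:gap}) the left side is at most $G(N,q)$, and (\ref{eq:binary})
gives (\ref{eq:ach}).
\end{IEEEproof}

We can now finish the proof of Theorem \ref{thm:main}. If $q=o(NL)$, the
sum in (\ref{eq:ach}) is $(1-o(1))(q-1)$ for each fixed $\alpha$. Letting
$\alpha\to0$ and using Theorem \ref{thm:conv} gives (\ref{eq:main}), and
hence $G(N,q)/N\to0$. If instead $q/(NL)$ is bounded away from zero along a
subsequence, fix a small $\alpha<\beta/c$. Along that subsequence the sum
in (\ref{eq:ach}) is at least a positive constant times $NL$, so $G(N,q)/N$
does not tend to zero. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:unseen}}

Let $T=\sum_xg_0(S_x)$, where $S_x$ counts the occurrences of $x$. Lemma
\ref{lem:avg} with $\kappa=0$ and Lemma \ref{lem:base} give, for every
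$\bp$,
\[
\E_\bp T\ge NH(\bar p)=H(\bp)+\sum_iD(p_i\|\bar p).
\]
Lemma \ref{lem:base} also gives $\E_{P_\mu}T\le N\E H(\Theta)+U_N$.
Averaging over $W$, we obtain
\[
H(X^N|W)+\E\sum_iD(p_i\|\bar p)\le H(X^N|\Theta)+U_N,
\]
which is (\ref{eq:stab}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exact}}

Statements 1) and 2) are equivalent by part 3) of Lemma \ref{lem:gamma}.
Let $\cA$ be the family of nonempty sets $A$ with $A\subseteq\supp\theta$
for some $\theta\in\cK$. Write $\cP(A)$ for the face of distributions
supported within $A$, and put $\cF=\bigcup_{A\in\cA}\cP(A)$. Then
$\cK\subseteq\cF$ and
\[
\supp P_\mu=\bigcup_{A\in\cA}A^N .
\]

{\em Necessity of 3).} We use two classical results.
\begin{itemize}
\item {\em Curve selection} \cite{BC}. A real-analytic set with a
non-isolated point contains a nonconstant real-analytic arc.
\item {\em Ax's theorem} \cite[Theorem 3]{Ax}. Let $y_1,\dots,y_k$,
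$k\ge1$, be analytic functions on an interval, no nontrivial rational
linear combination of which is constant. Then
$\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree
at least $k+1$ over $\mathbb C$.
\end{itemize}

Suppose that $\Delta_N(\mu)=0$. Let $T$ attain the minimum in Lemma
\ref{lem:gamma}, and define the polynomial
$F(\theta)=\E_{(\theta,\dots,\theta)}T/N$. Then $F\ge H$ on $\cF$ and
$\int(F-H)\,d\mu=0$. By continuity, $F=H$ on $\cK$.

Suppose that $\theta\in\cK$ and $\supp\theta\subsetneq A\in\cA$. Move a
small mass $\epsilon$ to a letter of $A\setminus\supp\theta$. This changes
$H$ by $\epsilon\log(1/\epsilon)+O(\epsilon)$ and $F$ by $O(\epsilon)$,
contradicting $F\ge H$. So every $\theta\in\cK$ has a support that is
maximal in $\cA$. This is the condition on supports in 3).

Suppose next that $\cK$ is infinite. It has an accumulation point
$\theta^*\in\cK$; let $A=\supp\theta^*$. By maximality, all points of $\cK$
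near $\theta^*$ have support $A$. They minimize the analytic function $F-H$
on the relative interior of $\cP(A)$, so they are critical points. Curve
selection gives a nonconstant analytic arc $\theta$ of critical points in
this relative interior. Fix $x_0\in A$. Along the arc,
\[
y_x:=\log\frac{\theta(x)}{\theta(x_0)}
=\partial_{x_0}F(\theta)-\partial_xF(\theta),\qquad x\in A .
\]
As $\theta(x)=e^{y_x}/\sum_{x'\in A}e^{y_{x'}}$, each $y_x$ is a rational
function of the $e^{y_{x'}}$.

Choose a maximal subfamily, relabeled $y_1,\dots,y_k$, that is linearly
independent over $\mathbb Q$ modulo constants. The arc is nonconstant, so
$k\ge1$. Every $e^{y_x}$ is algebraic over
$\mathbb C(e^{y_1},\dots,e^{y_k})$, and hence so is every $y_x$. The
transcendence degree in Ax's theorem is then at most $k$, a contradiction.

{\em Sufficiency of 3).} Let $\cK=\{\theta_1,\dots,\theta_k\}$ and
$\omega(\theta)=\prod_j\|\theta-\theta_j\|_2^2$. Each $\supp\theta_j$ is
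maximal in $\cA$. So near $\theta_j$ the set $\cF$ coincides with the face
$\cP(\supp\theta_j)$, and $H$ is smooth there.

By Hermite interpolation, choose a polynomial $F_0$ that agrees with $H$ to
first order along this face at each $\theta_j$. Taylor's theorem and
compactness give $|H-F_0|\le\Lambda\omega$ on $\cF$ for some constant
$\Lambda$. The polynomial $F=F_0+(\Lambda+1)\omega$ then satisfies
\begin{equation}\label{eq:F}
F-H\ge\omega\ \text{ on }\cF,\qquad F=H\ \text{ on }\cK .
\end{equation}

On $\cP$ we may write $F(\theta)=\Phi(\theta,\dots,\theta)$ for a symmetric
$d$-linear form $\Phi$, with $d\ge2$. Identify letters with unit vectors.
For $N\ge d$, let $T(x_1,\dots,x_N)$ be $N$ times the average of
$\Phi(x_{i_1},\dots,x_{i_d})$ over all tuples of distinct indices. Then
$\E_\bp T$ is symmetric and affine in each $p_i$, and it equals
$NF(\theta)$ when all $p_i=\theta$.

A fraction $d(d-1)/(N(N-1))$ of the tuples contain two given indices. Hence
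Lemma \ref{lem:avg} applies on $\cP$ with $\kappa=O(1/N)$. Summing
(\ref{eq:slack}) over the letters gives $NH(\bar p)-H(\bp)\ge V(\bp)/2$.
Once $\kappa\le1$, we therefore have, for all $\bp$,
\begin{equation}\label{eq:last}
\E_\bp T-H(\bp)\ge N\big(F(\bar p)-H(\bar p)\big).
\end{equation}

We claim that, for large $N$, the right side is nonnegative for every
admissible $\bp$. Let $A$ be the set of letters that lie in the supports of
at least $q$ of the $p_i$. Then $\bar p$ has mass at most $q^2/N$ outside
$A$. If $x$ lies in the support of some $p_i$, then $A\cup\{x\}\in\cA$.
Indeed, we can choose a coordinate for $x$, and then distinct coordinates
for the other letters of $A$. This gives a sequence of positive
$P_\bp$-probability that contains all these letters. There are now two
cases.
\begin{itemize}
\item If $A$ is maximal in $\cA$, then $\bar p\in\cP(A)\subseteq\cF$, and
(\ref{eq:F}) applies.
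\item Otherwise $\cP(A)\subseteq\cF$ contains no point of $\cK$. By
(\ref{eq:F}), $F-H$ is positive on this compact face, and hence on a
neighborhood of it in $\cP$. There are finitely many faces, so this
neighborhood contains $\bar p$ once $N$ exceeds a bound independent of
$\bp$.
\end{itemize}
This proves the claim. By (\ref{eq:last}), Lemma \ref{lem:gamma} and
(\ref{eq:F}),
\[
\Gamma(P_\mu)\le\E_{P_\mu}T=N\E F(\Theta)=N\E H(\Theta).
\]
Thus $\Delta_N(\mu)=0$ for all large $N$. \hfill$\Box$

\end{document}
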